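# Testing Correlated Equilibria at Linear Cost and Tracking Equilibria with Any Stationary Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes of bandit feedback are needed to test whether a given policy is an equilibrium of an unknown Markov game. A correlated equilibrium imposes about $A^2$ constraints per state on a player with $A$ actions, and the best known tester pays for all of them. We show that this is unnecessary. With $m$ players, $S$ states and horizon $H$, the equilibrium gap of any Markov policy can be estimated to accuracy $\epsilon$ from $\widetilde O(H^5S\sum_iA_i/\epsilon^2)$ episodes, plus a lower-order term that is also linear in $\sum_iA_i$. The leading term is optimal up to $H^2$ and logarithms. In contrast, a tester that cannot choose the recommendations needs $\widetilde\Omega(A^2/\epsilon^2)$ episodes, and history-dependent policies need $\Omega(A^{\min\{m,H\}}/\epsilon^2)$.

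We then turn to non-stationary games. Any learner of Markov equilibria with a $1/\epsilon^2$ guarantee in stationary games, however fragile under drift, yields dynamic regret $\widetilde O((1+\Delta)^{1/4}T^{3/4})$ without knowledge of the variation $\Delta$. When no tester exists, such a learner can audit itself. This gives an algorithm that tracks any learnable solution concept under an unknown number of switches.

## 1 Introduction

Theory for multi-agent reinforcement learning (MARL) mostly asks how to find an equilibrium. Once a policy is deployed, one also needs to know whether it is still an equilibrium. Jiang et al. (2023) made this question central to non-stationary MARL. They combine a learning oracle with a testing oracle, both assumed robust to drift, and obtain dynamic regret $\widetilde O(\Delta^{1/5}T^{4/5})$ for unknown $\Delta$.

Their tester learns the best deviation of each player with a single-agent algorithm. For correlated equilibria, a deviation chooses an action for every recommendation, so the cost is quadratic in the number of actions. They relate the extra factor to the gap between swap regret and external regret. This leaves two questions: what does testing really cost, and which of the oracle assumptions does tracking really need?

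This work addresses both. The value of the best deviation turns out to be far cheaper to estimate than the deviation itself, and a stationary learning guarantee is enough for tracking.

### 1.1 Main Contributions and Novelties

**1. Barriers to testing (Section 3).** Any tester that only overrides one player's random recommendation needs $\widetilde\Omega(A^2/\epsilon^2)$ episodes. A better single-agent oracle therefore cannot remove the quadratic cost. For history-dependent policies, testing suffers the curse of multi-agents.

**2. A tester with linear cost (Sections 4 and 5).** Our main result, Theorem 1, estimates the correlated equilibrium gap with optimal dependence on the numbers of actions and players and on $\epsilon$. Its leading term is also optimal in $S$. It uses ordinary episodes and no simulator. The main new ingredient is a way to reach every state that a deviation can reach without learning any deviation.

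**3. Tracking without robust oracles (Section 6.1).** Stationary guarantees alone give regret $\widetilde O((1+\Delta)^{1/4}T^{3/4})$ for unknown $\Delta$. Jiang et al. (2023) reach this exponent only with known $\Delta$ and a robust learner.

**4. Tracking without a tester (Section 6.2).** Replaying a random part of the learner's own exploration detects the changes that could invalidate its output. This works for every class of games and every gap function, with no overhead in the number of actions.

**Example (auditing a route planner).** A service recommends one of $A$ routes to each driver. An auditor who can only make a driver disobey needs about $A^2$ trips to measure the incentive to do so. An auditor who can also ask the service to repeat a recommendation needs about $A$.

### 1.2 Related Work

**Testing equilibria.** The closest work is Jiang et al. (2023); see Table 1. Babichenko et al. (2017) study the converse problem, in which the game is known and the distribution of play is sampled. Gauthier et al. (2026) monitor observed play, Maiti et al. (2023) verify pure saddle points, and Ariu et al. (2025) test the value of a single-agent policy. Kong et al. (2020) show that estimating an optimal value can be easier than learning a policy in linear contextual bandits.

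**Learning correlated equilibria.** Jin et al. (2021), Song et al. (2021) and Cui et al. (2023) need a number of episodes proportional to $A^2/\epsilon^2$. In matrix games, Dagan et al. (2024) and Peng and Rubinstein (2024) achieve near-linear dependence on $A$, at a cost exponential in $1/\epsilon$.

**Black-box non-stationary learning.** Wei and Luo (2021) require optimistic, drift-robust base algorithms whose performance is observed through rewards. Gerogiannis et al. (2026) wrap stationary single-agent learners under separation and reachability conditions.

**Techniques.** Section 4 applies multilevel Monte Carlo (Giles, 2008), which Giles and Goda (2019) used for expectations of maxima. Trading the number of sampled items against their precision is Levin's work-investment strategy (see Goldreich, 2017). The logarithmic exploration objective follows Li et al. (2024). The lower bounds use moment matching (Wu and Yang, 2016) and a variant of the instance of Domingues et al. (2021). Lemma 6 is a Hellinger change of measure in the style of Foster et al. (2021).

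## 2 Preliminaries

A Markov game $M$ has $m$ players, a state space $\mathcal S$ of size $S$, horizon $H$ and initial state $s_1$. Player $i$ has $A_i\ge2$ actions. Transitions and random rewards in $[0,1]$ depend on the step, the state and the joint action. In each episode, the algorithm chooses the joint actions and observes the states and rewards. Matrix games are the case $H=S=1$.

**Equilibrium gaps.** A Markov policy $\pi$ gives a distribution $\pi_h(\cdot\mid s)$ over joint actions. Let $V_i(\pi)$ be the expected return of player $i$, and define
$$\mathrm{Gap}^M(\pi)=\max_i\big(V_i^\star-V_i(\pi)\big).$$
For correlated equilibria (CE), $V_i^\star$ is the best return of a player who sees her recommended action before choosing her own. For coarse correlated equilibria (CCE), she does not see it. Nash equilibria (NE) use the CCE gap and require a product policy.

**Definition 1.** An $\epsilon$-tester is given $\pi$ and plays in an unknown game. With probability at least $2/3$, it returns True if the gap is at most $\epsilon$, and False if the gap exceeds $2\epsilon$.

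**Signals and probes.** Fix a player $i$ and write $A=A_i$. Her *signal* $b$ at $(h,s)$ is her recommended action for CE, and a constant for CCE and NE. The *probe* $(b,a)$ makes her play $a$ and draws the other actions from $\pi_h(\cdot\mid s)$ conditioned on $b$. A tester can execute any probe because it knows $\pi$.

Let $R_h(s,b,a)$ and $P_h(s,b,a)$ be the mean reward and the next-state distribution of a probe. Define
$$\mathcal T_hV(s)=\mathbb E_b\max_a\{R_h(s,b,a)+\langle P_h(s,b,a),V\rangle\},\qquad \mathcal P_hU(s)=\mathbb E_b\max_a\langle P_h(s,b,a),U\rangle .$$
A *deviation* $\psi$ maps $(h,s,b)$ to an action. By dynamic programming, $V_i^\star=(\mathcal T_1\cdots\mathcal T_H0)(s_1)$.

| Testing problem | Jiang et al. (2023) | Our upper bound | Our lower bound |
|---|---|---|---|
| Matrix game, CE | $mA^2$ | $mA$ | $mA$ |
| Markov game, NE or CCE | $mH^3SA$ | | $mH^3SA$ |
| Markov game, CE | $mH^3SA^2$ | $mH^5SA$ | $mH^3SA$ |
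| Two-player CE, passive tester | $A^2$ | | $A^2$ |
| History-dependent policy | | | $A^{\min\{m,H\}}$ |

*Table 1: Coefficient of $\epsilon^{-2}$ in the number of episodes, up to logarithms, when all $A_i=A$.*

## 3 Challenges in Testing Equilibria

The first obstacle is that recommendations arrive at random. Call a tester for matrix games *passive* if, in each episode, it sees a fresh draw from $\pi$ and may replace one player's action. The reduction of Jiang et al. (2023) is passive, whichever single-agent oracle it uses.

**Proposition 1.** For large $A$ and $\epsilon\le1/12$, every passive $\epsilon$-tester for CE in two-player games with $2A$ actions per player needs $\Omega(A^2/(\epsilon^2\log^6A))$ episodes.

A linear-cost tester must therefore focus on a sample of recommendations. Examining $\epsilon^{-2}$ of them, each to accuracy $\epsilon$, costs $A/\epsilon^4$, so uniform precision is too expensive.

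The second obstacle is specific to Markov games. Standard algorithms reach important states by executing a near-optimal policy. A tester that has examined few recommendations cannot execute the deviation whose value it is estimating.

The third obstacle is memory, and it cannot be overcome.

**Proposition 2.** Let $S=A_i=A$ and $\epsilon\le1/12$. There is a deterministic policy, depending on past states, for which every $\epsilon$-tester for NE, CCE or CE needs $\Omega(A^{\min\{m,H\}}/\epsilon^2)$ episodes.

## 4 Warm-Up: Matrix Games

We first work at a single pair $(h,s)$ that can be visited $N$ times. The following experiment examines many signals roughly and a few precisely.

> **Protocol 1: Ladder of size $N$**
>
> 1. If $N<A$, do nothing. Otherwise let $J$ be the largest integer with $(J+1)A2^J\le N$.
> 2. For each level $\ell=0,\dots,J$, draw $2^{J-\ell}$ independent signals.
> 3. For each level-$\ell$ signal $b$ and each action $a$, execute the probe $(b,a)$ exactly $2^\ell$ times.

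Given $V\in[0,H-h]^{\mathcal S}$, each execution yields an observation $r+V(s')$. For a sampled signal, let $F_k$ be the maximum over actions of the mean of the first $2^k$ observations, and let $F_{-1}=0$. The *ladder estimate* is
$$\widehat v=\sum_{\ell=0}^J\big(\text{average of }F_\ell-F_{\ell-1}\text{ over the level-}\ell\text{ signals}\big),$$
clipped to $[0,H-h+1]$. It is $0$ if $N<A$. Throughout, $\iota$ is a logarithmic factor with $\iota\ge\max\{2+\log_2(N+1),\ \ln 2A\}$.

**Lemma 1.** Let $\kappa=c_0A\iota^4$ for a large absolute constant $c_0$. For fixed $V$, with probability at least $1-2e^{-\iota}$,
$$|\widehat v-\mathcal T_hV(s)|\le H\min\{1,\sqrt{\kappa/N}\}.$$

Running one ladder per player, and estimating $V_i(\pi)$ by playing $\pi$, gives the following.

**Corollary 1.** In a matrix game, the CE gap of any policy can be estimated to accuracy $\epsilon$, with high probability, from $\widetilde O(\sum_iA_i/\epsilon^2)$ episodes.

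## 5 Markov Games

### 5.1 Reaching States without Learning a Deviation

A deviating player must accept the signal she receives, whereas the tester may choose it. So the tester only needs one probe that is as good as the *average* signal answered optimally. We show that a ladder contains such a probe for every objective simultaneously.

Let $\eta=1/(4H)$. For a level-$\ell$ probe $x$ with empirical next-state distribution $\widehat P_x$, set
$$\underline P_x(s')=\Big[(1-\eta)\widehat P_x(s')-\frac{\iota}{\eta2^\ell}\Big]_+ .$$
An empty ladder is given one arbitrary probe with $\underline P_x=0$.

**Lemma 2.** Let $\xi=34S^2HA\iota^4$ and $\theta=1-1/(2H)$. With probability at least $1-(2SN+\iota)e^{-\iota}$, every probe $x$ of the ladder satisfies $\underline P_x\le P_h(s,x)$ coordinatewise, and
$$\max_x\langle\underline P_x,U\rangle\ \ge\ \theta\,\mathcal P_hU(s)-\min\{1,\xi/N\}\qquad\text{for all }U\in[0,1]^{\mathcal S}.$$

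Suppose ladders have been run at all steps before $h$. A *route* $\sigma$ selects one probe from the ladder at each earlier step and state. Let $\underline d_h^\sigma$ be the sub-probability distribution of $s_h$ computed from the vectors $\underline P_x$. We extend this notation linearly to mixtures of routes.

### 5.2 Main Algorithm

> **Algorithm 1: Estimating $V_i^\star$**
>
> **Input:** Markov policy $\pi$, player $i$, batch size $n$.
>
> 1. For $h=1,\dots,H$:
>    - Choose a mixture of routes $\mu_h$ maximizing $\sum_s\ln(\underline d_h^{\mu}(s)+2\iota/n)$.
>    - Set $N_h(s)=[n\,\underline d_h^{\mu_h}(s)/2-\iota]_+$.
>    - Play $n$ episodes that follow $\mu_h$ before step $h$. Use the visits to each $(h,s)$ to run a ladder of size $N_h(s)$.
> 2. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
>    - Play $n$ new episodes with $\mu_h$ and run new ladders of sizes $N_h(s)$.
>    - Let $\widehat V_h(s)$ be the ladder estimate for $V=\widehat V_{h+1}$.
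> 3. Return $\widehat V_1(s_1)$, or $0$ if some ladder lacked visits.

Routes always refer to the ladders of the first pass.

**Theorem 1.** Let $\pi$ be a Markov policy, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Running Algorithm 1 for each player and evaluating $\pi$ directly estimates its CE, CCE or NE gap to accuracy $\epsilon$, with probability at least $1-\delta$. The number of episodes is
$$\widetilde O\left(\Big(\frac{H^5S}{\epsilon^2}+\frac{H^5S^3}{\epsilon}\Big)\sum_{i=1}^mA_i\right).$$

An estimate of accuracy $\epsilon/2$ gives an $\epsilon$-tester.

**Theorem 2.** Let $S\ge4$, $H\ge4\log_2S$ and $\epsilon\le H/24$. Every $\epsilon$-tester for NE, CCE or CE needs $\Omega(H^3S\sum_iA_i/\epsilon^2)$ episodes, even for a deterministic Markov policy. In matrix games, $\Omega(\sum_iA_i/\epsilon^2)$ episodes are needed when $\epsilon\le1/12$.

**Remark 1.** In matrix games, the three equilibrium notions thus have the same testing complexity up to logarithms. In Markov games, the NE and CCE tester of Jiang et al. (2023) is optimal. For CE, our bounds on the leading term differ by $H^2$.

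## 6 Tracking with Stationary Learners

Now the games $M^1,\dots,M^T$ are fixed in advance and belong to an arbitrary class $\mathcal M$. Given the step, state and joint action, the rewards are Bernoulli and independent of each other and of the next state. Let $L$ count the episodes with $M^{t+1}\ne M^t$. Let $\Delta=\sum_t\|M^{t+1}-M^t\|$, where
$$\|M-M'\|=\sum_h\max_{s,\mathbf a}\Big(\|P_h(s,\mathbf a)-P'_h(s,\mathbf a)\|_1+\sum_i|R_{h,i}(s,\mathbf a)-R'_{h,i}(s,\mathbf a)|\Big).$$
This quantity bounds the total variation distance between the laws of an episode under any policy.

Performance is measured by a gap function $G(\pi,M)\in[0,1]$, and $\mathrm{Regret}(T)=\sum_tG(\pi^t,M^t)$. For equilibria, we take $G=[\mathrm{Gap}]_+/H$. Every exploration episode is charged the maximum value $1$.

**Assumption 1** (stationary learner). For each $\epsilon\in(0,1]$, the learner plays $c_1\epsilon^{-2}$ episodes with Markov policies and returns a policy $\widehat\pi$. If all these episodes take place in one game $M\in\mathcal M$, then $G(\widehat\pi,M)\le\epsilon$ with probability at least $1-T^{-2}$.

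Nothing is assumed about the quality of $\widehat\pi$ when the game changes.

Both results below use the same outer loop. It takes a procedure Prepare, which returns a policy, and a procedure Audit, which returns a score in $[0,1]$. Let $w(\epsilon)$ bound their combined expected number of episodes. Let $\epsilon_0$ be the least power of two with $w(\epsilon_0)\le\epsilon_0^2T$, and let $K$ be a large absolute constant. If $\epsilon_0>1$, the bounds below are trivial.

> **Algorithm 2: Audited restarts**
>
> For $\epsilon=\epsilon_0,2\epsilon_0,\dots,1$, run a phase made of cycles of length $\tau=w(\epsilon)/\epsilon$. In each cycle:
>
> 1. Draw two independent uniform times $u,v$ in the cycle.
> 2. From time $u$, run Prepare on the odd episodes.
> 3. From time $v$, run Audit on the even episodes, for the policy prepared in the previous cycle.
> 4. Play that policy in all unused episodes. Cut off both procedures when the cycle ends.
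> 5. End the phase if $\tau$ times the sum of its scores exceeds $K\epsilon T$.
>
> The first cycle of a phase plays an arbitrary policy and has no audit.

### 6.1 Auditing by Testing

To *score* a policy, estimate $G$ by Theorem 1 at accuracies $\gamma=1,1/2,\dots,\epsilon$, in this order. The score is the largest $\gamma$ whose estimate exceeds $2\gamma$, or $\epsilon$ if there is none. Audit returns this score. Prepare runs the learner at the same accuracies, then scores every output and returns one with the least score. If cut off, Audit returns $0$ and Prepare returns the uniform policy.

**Theorem 3.** Let $G$ be the NE, CCE or CE gap. Suppose Assumption 1 holds and the learner returns Markov policies, which are product policies in the NE case. Let $c=c_1+\widetilde O(H^4S^3\sum_iA_i)$. Without knowing $\Delta$, Algorithm 2 achieves
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\big(\sqrt c\,(1+\Delta)^{1/4}T^{3/4}\big).$$

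**Remark 2.** Drift can corrupt a precise test, because that test is long. However, a precise test can change the score only slightly. Coarse tests matter more, but they are short and rarely corrupted.

### 6.2 Auditing by Replay

Now let $G$ be arbitrary and unknown to the algorithm. Round $c_1$ up to a power of two. Set $C=c_1\epsilon^{-2}$ and $d=HS(S+m)$, and take $\rho=\widetilde O(d)$ from Lemma 5.

Prepare first runs the learner. Before each episode, it draws the joint actions for all steps and states. The learner therefore executes deterministic Markov policies $x_1,\dots,x_C$.

Prepare then goes through the levels $k=1,2,4,\dots$ up to $T$. It reserves $\rho\max\{C,k\}$ of its episodes for level $k$, and selects indices as follows.

- If $k\le C$, it selects $C/k$ independent uniform indices.
- If $k>C$, it selects one uniform index with probability $C/k$, and none otherwise.

Each selected $x_t$ is replayed $\rho k$ times. Prepare returns the learner's output if the learner finished, and an arbitrary policy otherwise.

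Audit repeats the same replays on the same schedule. It returns $1$ if the two-sample test of Lemma 5 flags a completed pair of replays, and $0$ otherwise.

**Theorem 4.** Under Assumption 1 alone, and without knowing $L$, $\mathcal M$ or $G$, Algorithm 2 achieves
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(\big(dc_1(L+1)\big)^{1/4}T^{3/4}+L\sqrt{dc_1T}\Big).$$

**Remark 3.** For $L\le(T/(dc_1))^{1/3}$, this is the $L^{1/4}T^{3/4}$ rate of Jiang et al. (2023), obtained with no testing oracle. The output may be history-dependent, despite Proposition 2. In particular, V-learning (Jin et al., 2021) can be used unchanged.

## 7 Conclusions

Correlated equilibria can be tested at a cost linear in the number of actions, provided the tester chooses the recommendations. Tracking needs no robustness from the learner, and under switches it needs no tester.

Our results leave two gaps. First, we have not determined the exponent of $H$ for CE testing, or whether the $S^3/\epsilon$ term can be removed. Second, the tracking bounds hold in expectation and assume that $T$ is known. Their leading terms depend more heavily on the size of the game than those of Jiang et al. (2023), and we do not claim that they are minimax optimal.

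## A Omitted Proofs in Sections 4 and 5

For a nonempty ladder, the maximality of $J$ gives $(J+2)A2^{J+1}>N$. Since $J+2\le\iota$,
$$2^{-J}\le 2A\iota/N. \tag{1}$$
Lemmas 1 and 2 are trivial for an empty ladder, since then $\kappa/N$ and $\xi/N$ exceed $1$.

### A.1 Proof of Lemma 1

Let $f(b)=\max_a\{R_h(s,b,a)+\langle P_h(s,b,a),V\rangle\}$. Hoeffding's inequality and a union bound over actions give
$$\Pr\big(|F_\ell-f(b)|>t\mid b\big)\le2A\exp(-2^{\ell+1}t^2/H^2).$$
Thus $F_\ell-f(b)$ has sub-Gaussian norm $O(H\sqrt{\iota2^{-\ell}})$. The same bound holds for $F_\ell-F_{\ell-1}$: for $\ell\ge1$ by the triangle inequality, and for $\ell=0$ by boundedness.

The law of $F_k$ does not depend on the level of the signal. The mean of the unclipped estimate therefore telescopes to $\mathbb EF_J$, which is within $O(H\sqrt{\iota2^{-J}})$ of $\mathbb Ef(b)=\mathcal T_hV(s)$.

Different signals contribute independent terms. Hence the centered estimate has squared sub-Gaussian norm
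$$O\Big(\sum_{\ell=0}^J\frac{H^2\iota2^{-\ell}}{2^{J-\ell}}\Big)=O(H^2\iota^22^{-J}).$$
With probability at least $1-2e^{-\iota}$, the error is $O(H\sqrt{\iota^32^{-J}})$. Now apply (1). Clipping does not increase the error, and it bounds the error by $H$. ∎

### A.2 Proof of Lemma 2

**Accuracy of the probes.** For an empirical frequency $\widehat p$ based on $k$ samples, Bernstein's inequality gives, with probability at least $1-2e^{-\iota}$,
$$|\widehat p-p|\le\sqrt{2p\iota/k}+2\iota/(3k)\le\eta p+\iota/(\eta k).$$
Take a union bound over at most $N$ probes and $S$ states. Every level-$\ell$ probe then satisfies, coordinatewise,
$$\theta P_h(s,x)-8H\iota2^{-\ell}\le\underline P_x\le P_h(s,x).\tag{2}$$

**Quality of the signals.** Fix $U$ on the grid of spacing $2^{-J}$ in $[0,1]^{\mathcal S}$. Let $f(b)=\max_a\langle P_h(s,b,a),U\rangle$, and let $f_\ell$ be its maximum over the level-$\ell$ signals. Put $\beta=2S\iota$ and $p_\ell=\beta2^{\ell-J}$. We claim that, with probability at least $1-e^{-\beta}$,
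$$\Pr_b\big(f(b)>f_\ell\big)\le p_\ell.\tag{3}$$
We may assume $p_\ell<1$. Let $q$ be the largest value with $\Pr_b(f(b)\ge q)\ge p_\ell$. Then (3) holds as soon as one sampled signal has $f(b)\ge q$. This fails with probability at most $(1-p_\ell)^{2^{J-\ell}}\le e^{-\beta}$.

The grid has at most $e^{S\iota}$ points. So (3) holds for all grid points and levels, except with probability $\iota e^{-\iota}$.

**Combining the levels.** Let $y=\max_x\langle\underline P_x,U\rangle$ and $\alpha=8SH\iota$. By (2), $\theta f_\ell\le y+\alpha2^{-\ell}$. By (3), the random variable $X=\theta f(b)-y$ then satisfies $\Pr(X>\alpha2^{-\ell})\le\beta2^{\ell-J}$. Since $X\le1\le\alpha$, integrating the tail gives
$$\theta\,\mathcal P_hU(s)-y=\mathbb EX\le\alpha2^{-J}+\sum_{\ell=1}^J\alpha2^{-\ell}\beta2^{\ell-J}\le16S^2H\iota^32^{-J}.$$
Rounding a general $U$ down to the grid loses at most $2^{-J}$ more. By (1), the total is at most $\xi/N$. The left side is also at most $1$. ∎

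### A.3 Proof of Theorem 1

Fix a player. Let $\iota$ be a large constant multiple of $\ln(2mH^2S\max_jA_j/(\epsilon\delta))$, and set
$$n=\big\lceil 256H^4S\kappa/\epsilon^2+32H^3S\xi/\epsilon\big\rceil .$$

**The good event.** Regard the outcomes of all probes in a batch as drawn in advance. By the Markov property, they are independent of the visit counts. So Lemma 2 applies in the first pass, and Lemma 1 in the second, conditionally on earlier batches. In particular, $\widehat V_{h+1}$ is fixed before the second-pass ladders at step $h$ are run.

If Lemma 2 holds at all steps before $h$, then $\mu_h$ reaches $s$ with probability at least $\underline d_h^{\mu_h}(s)$. A Chernoff bound gives at least $N_h(s)$ visits, except with probability $e^{-\iota}$. By induction and a union bound, all ladders are completed and all these applications of the lemmas succeed, with probability at least $1-\delta/(2m)$. We work on this event.

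**Coverage of routes.** First-order optimality of $\mu_h$ gives, for every route $\sigma$,
$$\sum_s\frac{\underline d_h^\sigma(s)}{\underline d_h^{\mu_h}(s)+2\iota/n}\le\sum_s\frac{\underline d_h^{\mu_h}(s)}{\underline d_h^{\mu_h}(s)+2\iota/n}\le S .$$
For $\zeta\ge2\iota$, we have $\min\{1,\zeta/N\}\le2\zeta/(N+2\iota)$. Also, $N_h(s)+2\iota\ge\frac n2(\underline d_h^{\mu_h}(s)+2\iota/n)$. Therefore
$$\sum_s\underline d_h^\sigma(s)\min\{1,\zeta/N_h(s)\}\le4S\zeta/n.\tag{4}$$

**Coverage of deviations.** Fix $h$ and $U\in[0,1]^{\mathcal S}$. Set $U_h=U$, and $U_j=\theta\,\mathcal P_jU_{j+1}$ for $j<h$. Then
$$U_1(s_1)=\theta^{h-1}\max_\psi\mathbb E^\psi U(s_h),\qquad\theta^{h-1}\ge1/2 .$$
Let $\sigma$ choose at each $(j,s)$ a probe maximizing $\langle\underline P_x,U_{j+1}\rangle$. Lemma 2 and (4) give
$$\langle\underline d_j^\sigma,U_j\rangle\le\langle\underline d_{j+1}^\sigma,U_{j+1}\rangle+4S\xi/n .$$
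Summing over $j<h$, we obtain
$$\max_\psi\mathbb E^\psi U(s_h)\le2\max_\sigma\langle\underline d_h^\sigma,U\rangle+8HS\xi/n.\tag{5}$$
Since Lemma 2 is uniform in $U$, this also holds when $U$ depends on the data.

**Estimation error.** Let $e_h=\widehat V_h-\mathcal T_h\widehat V_{h+1}$. Then $\widehat V$ is the optimal value of the deviation problem with $e_h(s)$ added to the rewards at $(h,s)$. Hence
$$|\widehat V_1(s_1)-V_i^\star|\le\sum_h\max_\psi\mathbb E^\psi|e_h(s_h)|.$$
By Lemma 1, $|e_h|\le HU$ with $U(s)=\min\{1,\sqrt{\kappa/N_h(s)}\}$. Cauchy–Schwarz and (4) give $\langle\underline d_h^\sigma,U\rangle\le2\sqrt{S\kappa/n}$. By (5),
$$|\widehat V_1(s_1)-V_i^\star|\le4H^2\sqrt{S\kappa/n}+8H^3S\xi/n\le\epsilon/2 .$$

Algorithm 1 uses $2Hn$ episodes. Another $O(H^2\iota/\epsilon^2)$ episodes of $\pi$ estimate every $V_i(\pi)$ to accuracy $\epsilon/2$, with probability at least $1-\delta/2$. Summing over players proves the theorem. ∎

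## B Proofs of the Lower Bounds

We use the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\beta))\le4\beta^2$, valid for $\beta\le1/4$.

**Lemma 3.** Suppose each game $M_z$, $z\in\mathcal Z$, differs from $M_0$ only in its own Bernoulli variable, whose mean is raised from $1/2$ to $1/2+\beta\le3/4$. Suppose each episode samples at most one of these variables. Distinguishing $M_0$ from every $M_z$ with probability $2/3$ takes at least $|\mathcal Z|/(18\beta^2)$ episodes.

*Proof.* In $n$ episodes under $M_0$, some variable $z$ is sampled at most $n/|\mathcal Z|$ times in expectation. The chain rule and Pinsker's inequality give $4\beta^2n/|\mathcal Z|\ge2/9$. ∎

### B.1 Proof of Theorem 2

Let $\pi$ make everyone play action $1$. Take a binary tree of depth $k=\lfloor\log_2S\rfloor-2$, which has at least $S/8$ leaves. Add two absorbing states. All players receive reward $1/2$ in the tree, $1$ in the good absorbing state and $0$ in the bad one.

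At an internal node, play moves left if everyone plays $1$, and right otherwise. At a leaf, play stays there if everyone plays $1$. Otherwise, a fair coin selects an absorbing state. Every policy has value $H/2$ in this game $M_0$, so $\pi$ has gap $0$.

Let $z=(h,s,i,a)$, where $k<h\le H/2$, $s$ is a leaf and $a\ne1$. In $M_z$, the coin favors the good state by $\beta=6\epsilon/H$ when player $i$ alone deviates to $a$ at $(h,s)$. She can steer to $s$, wait until step $h$, and play $a$. This gains at least $\beta H/2=3\epsilon$.

There are at least $\frac H4\cdot\frac S8\sum_i(A_i-1)$ choices of $z$, and each episode tosses at most one coin. Apply Lemma 3.

For matrix games, let all rewards be $\mathrm{Ber}(1/2)$. In $M_{(i,a)}$, raise by $3\epsilon$ the mean reward of player $i$ when she alone deviates to $a$. Apply Lemma 3 again. ∎

### B.2 Proof of Proposition 2

Let $k=\min\{m,H\}$, and let the next state always equal the action of player 1. Under $\pi$, everyone plays $1$, except that at step $k$ each player $j\in\{2,\dots,k\}$ plays the state $s_j$ seen at step $j$.

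In $M_0$, the only nonzero reward is a $\mathrm{Ber}(1/2)$ reward to player 1 at step $k$. So $\pi$ has gap $0$. For $z\in[A]^k\setminus\{(1,\dots,1)\}$, the game $M_z$ raises this mean by $3\epsilon$ when the first $k$ players play $z$.

In $M_z$, player 1 gains $3\epsilon$ by playing $z_2,\dots,z_k,z_1$ in the first $k$ steps. Apply Lemma 3. ∎

### B.3 Proof of Proposition 1

**The games.** Let $\pi$ be uniform on $\{(b,b):b\in[A]\}$, and let $\beta=3\epsilon$. All rewards are $\mathrm{Ber}(1/2)$, with one exception. For $a,b\in[A]$, player 1 has mean $1/2+\beta X_{ab}$ at the joint action $(A+a,b)$, where $X_{ab}\in\{0,1\}$. The CE gap is $\beta$ times the fraction of nonzero columns of $X$. A passive tester can sample column $b$ only in episodes where $(b,b)$ is drawn.

**Two priors.** Let $k=\lceil\log_2A\rceil$, $B=60k^2$ and $f(x)=1-(1-x/A)^A$. We claim that no polynomial $p$ of degree at most $k$ is within $0.4$ of $f$ on $[0,B]$. Otherwise, Markov's inequality for polynomials gives $|p'|\le2k^2\cdot1.4/B$, so $p(3)-p(0)\le0.14$. But $f(3)-f(0)>0.95$ forces $p(3)-p(0)>0.15$.

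Among pairs of distributions on $[0,B]$ with equal first $k$ moments, the largest difference in $\mathbb Ef$ is twice the best uniform approximation error of degree $k$ (see Wu and Yang, 2016). So there are such distributions $\nu_0,\nu_1$ with $\mathbb E_{\nu_0}f\le0.2$ and $\mathbb E_{\nu_1}f\ge0.8$.

Under prior $j$, draw $\lambda_b\sim\nu_j$ independently for each column, and then draw its entries independently from $\mathrm{Ber}(\lambda_b/A)$. With probability $1-o(1)$, the gap is at most $\epsilon$ under prior $0$ and exceeds $2\epsilon$ under prior $1$.

**Few entries are revealed.** Let $\omega=1/(32B)$, $t_0=\lfloor\omega^2/(2\beta^2)\rfloor$ and $n=\lfloor\omega^3A^2/(2\beta^2)\rfloor$. Consider a tester that uses $n$ episodes.

By Pinsker's inequality, the laws of $t_0$ samples of an entry under $X_{ab}=0$ and $X_{ab}=1$ are within total variation $\omega$. We can therefore generate these samples by tossing an independent coin with head probability $\omega$ and inspecting $X_{ab}$ only on heads. We also inspect $X_{ab}$ if it is sampled more than $t_0$ times.

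With probability $1-o(1)$, every column has at most $2\omega A$ heads and is drawn at most $2n/A$ times. Since $(2n/A)/(t_0+1)\le2\omega A$, at most $Q=\lfloor4\omega A\rfloor$ entries per column are inspected.

Given $\lambda_b$, the inspected values are independent $\mathrm{Ber}(\lambda_b/A)$ variables, whatever the order of inspection. Up to an event of probability $o(1)$, the run is thus a randomized function of $A$ independent binary strings of length $Q$.

**The strings are indistinguishable.** Expand the probability $p^{|x|}(1-p)^{Q-|x|}$ of a string $x$ in powers of $p=\lambda_b/A$. The absolute values of the coefficients of $p^j$, summed over $x$, equal $\binom Qj2^j$. Terms with $j\le k$ agree under the two priors. So the two laws of one string have $\ell_1$ distance at most
$$\sum_{j>k}(2QB/A)^j\le\sum_{j>k}4^{-j}\le A^{-2}.$$
The laws of the whole run are therefore within $o(1)$, and the tester fails. Finally, $n=\Omega(A^2/(\epsilon^2\log^6A))$. ∎

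## C Omitted Proofs in Section 6

### C.1 The Outer Loop

Set $M^t=M^T$ for $t>T$, so that the last cycle can be completed. Below, $w(\epsilon)$ is proportional to $\epsilon^{-2}$. Hence $\tau\le\epsilon T$ in every phase, and $\epsilon\ge T^{-1/2}$.

Fix a phase and its starting time, and imagine that it continues through time $T$. Its cycles have total length at most $2T$. For a cycle $j\ge2$, let $z_j$ be the expected score. Let $g_j=\mathbb E\,G(\widehat\pi,M^v)$, where $\widehat\pi$ is prepared in cycle $j-1$ and $v$ is uniform in cycle $j$.

**Lemma 4.** Suppose there are $E$ and $\epsilon^*$ such that, for every phase and starting time:

- (a) $\tau\sum_j[g_j-33z_j]_+\le\widetilde O(\epsilon T)+E$;
- (b) if $\epsilon\ge\epsilon^*$, then $\tau\sum_jz_j\le K\epsilon T/4$.

Then $\mathbb E\,\mathrm{Regret}(T)=\widetilde O\big((\epsilon_0+\epsilon^*)T+E\big)$.

*Proof.* The first cycle and the exploration episodes of a phase cost $O(\epsilon T)$ in expectation.

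Let $p_j$ be the probability that cycle $j$ is run. This event depends only on earlier scores, so it is independent of Prepare in cycle $j-1$ and Audit in cycle $j$. The remaining episodes therefore cost at most $\tau\sum_jp_jg_j$. By the same independence and the stopping rule, $\tau\sum_jp_jz_j\le K\epsilon T+\tau$. By (a), the phase costs $\widetilde O(\epsilon T)+E$.

By (b) and Markov's inequality, a phase with $\epsilon\ge\epsilon^*$ ends early with probability at most $1/4$. Since $\epsilon$ only doubles, the expected sum of the values of $\epsilon$ over all phases reached is $O(\epsilon_0+\epsilon^*)$. There are $O(\log T)$ phases, and the phase $\epsilon=1$ never ends early. ∎

### C.2 Proof of Theorem 3

Choose an integer $c$ such that the learner and the estimator of $G$ each use at most $c/\gamma^2$ episodes at accuracy $\gamma$, with failure probability $T^{-2}$. Theorem 1, applied with accuracy $\gamma H$, gives the stated value of $c$.

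Call a sequence of calls at $\gamma=1,1/2,\dots,\epsilon$ a *sweep*. It has at most $r=\lceil\log_2T\rceil+1$ levels. Through level $\gamma$, it uses at most $2c/\gamma^2$ episodes, all within $4c/\gamma^2$ episodes of its start. Give each sweep a time slot of length $4c/\epsilon^2$, and set $w=4(r+2)c/\epsilon^2$.

**Coupling.** Couple a sweep that starts at time $t$ with an *ideal* sweep run entirely in $M^t$. Write $\Delta_I$ for the variation in an interval $I$. The two sweeps disagree by the end of level $\gamma$ with probability at most
$$q_\gamma(t)=\min\{1,\ 2c\gamma^{-2}\Delta_{[t,\,t+4c\gamma^{-2}]}\}.$$
Let $\phi(t)=\sum_\gamma\gamma q_\gamma(t)$, where the sum is over all powers of two $\gamma\le1$. Each change lies in at most $4c\gamma^{-2}$ of the intervals. Therefore
$$\Phi:=\sum_t\phi(t)\le\sum_\gamma\min\{\gamma T,\ 8c^2\gamma^{-3}\Delta\}=O(\sqrt c\,\Delta^{1/4}T^{3/4}).$$

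In a given cycle, a procedure is cut off or an ideal call fails with probability $O(w/\tau+r^2T^{-2})=O(\epsilon)$. Gaps and scores lie in $[0,1]$, so these events add $O(\epsilon)$ to the bounds below.

**Scores.** Let $Z$ and $Z'$ be the real and ideal scores of a policy $\pi$ in a sweep starting at $t$. An accurate estimate above $2\gamma$ implies $G>\gamma$, and one at most $2\gamma$ implies $G\le3\gamma$. If the sweeps first disagree at level $\gamma$, then either $Z=Z'$ or both are at most $\gamma$. Hence
$$G(\pi,M^t)/6\le Z'\le G(\pi,M^t)+\epsilon,\qquad\mathbb E|Z-Z'|\le\phi(t).\tag{6}$$
Let $\phi_j$ be $\tau^{-1}$ times the sum of $\phi$ over cycles $j-1$ and $j$. Applying (6) to Audit gives $g_j\le6z_j+6\phi_j+O(\epsilon)$. This proves (a) with $E=O(\Phi)$.

**The prepared policy.** Let $\Delta_j$ be the variation over cycles $j-1$ and $j$. A return divided by $H$ lies in $[0,1]$, so $G(\pi,\cdot)$ varies by at most $2\Delta_j$ over these cycles.

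If the learner's sweep first departs from its ideal version at level $\gamma<1$, its output at level $2\gamma$ has gap at most $2\gamma$ in $M^u$. For $\gamma=1$, this bound is trivial. So the candidate $\pi^\circ$ that is best in $M^u$ satisfies
$$\mathbb E\,G(\pi^\circ,M^u)\le O(\epsilon)+2\phi_j .$$
The selected policy has $Z(\widehat\pi)\le Z(\pi^\circ)$. By (6),
$$G(\widehat\pi,M^u)\le6G(\pi^\circ,M^u)+6\sum_{\text{candidates}}|Z-Z'|+O(\epsilon+\Delta_j).$$
Every sweep starts at a fixed offset from $u$, so the sum has expectation at most $r\phi_j$. Applying (6) once more to Audit gives $z_j=O(\epsilon+\Delta_j+r\phi_j)$. Thus
$$\tau\sum_jz_j=O(\epsilon T+\tau\Delta+r\Phi).$$
This is $O(\epsilon T)$ when $\epsilon\ge\epsilon^*=r\sqrt c\,(\Delta/T)^{1/4}$, which proves (b). Since $\epsilon_0=\widetilde O((c/T)^{1/4})$, Lemma 4 completes the proof. ∎

### C.3 Proof of Theorem 4

Write $\mathrm{He}^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$ for the squared Hellinger distance. Write $M(x)$ for the law of an episode under a deterministic Markov policy $x$.

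**Lemma 5.** For some $\rho=\widetilde O(d)$, there is a test with the following property. Given $\rho k\le T$ samples from each of $M(x)$ and $M'(x)$, it flags if $\mathrm{He}^2(M(x),M'(x))\ge1/k$, and does not flag if $M=M'$. It errs with probability at most $2T^{-3}$.

*Proof.* Let $N=\rho k\ge2$ and $P=M(x)$. The law $P$ has at most $d$ parameters, and the probability of an episode is a product of at most $H(m+1)$ factors.

Let $\mathcal Q$ consist of the laws whose parameters are multiples of $1/D$, where $D=NH(m+1)(S+1)$. Then $\ln|\mathcal Q|=\widetilde O(d)$. Round each probability $p$ to $\lceil(D-S-1)p\rceil/D$ and assign the leftover mass arbitrarily. This gives a member of $\mathcal Q$ that is pointwise at least $(1-1/N)P$.

The maximum likelihood estimate $\widehat P\in\mathcal Q$ therefore has likelihood ratio at least $1/4$ against $P$. For a fixed $Q$, Markov's inequality applied to the square root of the ratio bounds the probability of such a ratio by $2\exp(-N\,\mathrm{He}^2(P,Q))$. By a union bound, $\mathrm{He}(\widehat P,P)\le1/(5\sqrt k)$ with probability at least $1-T^{-3}$.

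Flag when the two estimates are more than $1/(2\sqrt k)$ apart. The claim follows from the triangle inequality. ∎

**Lemma 6.** For games $M,M'$, let $\Sigma=\sum_{t=1}^C\mathrm{He}^2(M(x_t),M'(x_t))$. Every function $g$ of the learner's run with values in $[0,1]$ satisfies
$$\mathbb E_M\,g\le91\,\mathbb E_{M'}\,g+11\,\mathbb E_M\min\{1,\Sigma\}.$$

*Proof.* Let $a_t$ be the $t$-th term of $\Sigma$, and let $a=\mathbb E_M\min\{1,\Sigma\}$. Let $(1+y_t)^2$, with $y_t\ge-1$, be the likelihood ratio of $M'$ to $M$ for episode $t$. Under $M$, given the past and $x_t$, we have $\mathbb Ey_t=-a_t$ and $\mathbb Ey_t^2\le2a_t$.

The indicator $I_t=\mathbb 1\{a_1+\dots+a_t\le1\}$ is determined before episode $t$, and $\mathbb E\sum_tI_ta_t\le a$. The inequalities of Markov and Chebyshev give
$$\Pr(\Sigma>1)\le a,\qquad\Pr\Big(\sum_tI_ty_t^2>\tfrac14\Big)\le8a,\qquad\Pr\Big(\Big|\sum_tI_t(y_t+a_t)\Big|>1\Big)\le2a .$$
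Outside these events, every $I_t=1$ and every $|y_t|\le1/2$. Hence
$$\sum_t\ln(1+y_t)\ge\sum_t(y_t-y_t^2)\ge-9/4 .$$
The likelihood ratio of the whole run is then at least $e^{-9/2}\ge1/91$, which proves the claim. ∎

Set $\bar\rho=2\rho(\lceil\log_2T\rceil+4)$ and $w=\bar\rho C$. Each level uses at most $\rho C$ episodes in expectation in each procedure, so $w$ bounds the expected exploration in a cycle. For $k\ge C$, both procedures finish level $k$ within $\bar\rho k$ episodes of their start.

**A stale policy triggers the audit.** Let $\mathrm{len}(t)$ be the length of the longest stretch that starts at $t$, stays in its cycle and contains no switch. Condition on the time $u$ in cycle $j-1$ and the time $v$ in cycle $j$. Let $\Lambda=\min\{\mathrm{len}(u),\mathrm{len}(v)\}$.

Suppose first that $\Lambda\ge w$. Let $k^*$ be the largest power of two not exceeding $\Lambda/\bar\rho$. Then the learner and its replays through level $k^*$ run in $M^u$, and Audit runs in $M^v$ through level $k^*$.

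Condition on the learner's run, and define $a_t$ and $\Sigma$ as in Lemma 6 for $M=M^u$ and $M'=M^v$. Let $n_k$ be the number of indices with $a_t\ge1/k$. Level $k$ selects such an index with probability at least $1-e^{-n_k/k}$, independently across levels. Moreover,
$$\sum_{k\le k^*}\frac{n_k}k\ \ge\ \sum_{t:\,a_t\ge1/k^*}\frac{a_t}2\ \ge\ \frac12\Big(\Sigma-\frac C{k^*}\Big).$$
We have $1-e^{-x/2}\ge\min\{1,x\}/3$ for $x\ge0$. Lemma 5 therefore shows that the score $Z$ satisfies
$$\mathbb E[\min\{1,\Sigma\}\mid u,v]\le3\,\mathbb E[Z\mid u,v]+2w/\Lambda+O(T^{-2}).$$
Apply Lemma 6 with $g=G(\widehat\pi,M^v)$, and use Assumption 1 in $M^v$. This gives
$$\mathbb E[G(\widehat\pi,M^v)\mid u,v]\le33\,\mathbb E[Z\mid u,v]+22w/\Lambda+O(\epsilon).$$
The same bound holds trivially when $\Lambda<w$.

The switches and cycle boundaries divide the phase into at most $L+2T/\tau$ stretches. On each, $\sum_t1/\mathrm{len}(t)\le1+\ln T$. Averaging over $u$ and $v$ and summing over cycles yields
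$$\tau\sum_j[g_j-33z_j]_+=\widetilde O(\epsilon T+wL).$$
Since $w\le w(\epsilon_0)\le\sqrt{\bar\rho c_1T}$, condition (a) holds with $E=\widetilde O(L\sqrt{dc_1T})$.

**An alarm certifies a switch.** If cycles $j-1$ and $j$ take place in a single game, then $z_j=O(T^{-2})$. Each switch affects at most two such pairs of cycles, so $\sum_jz_j\le2L+O(1)$. Since $\tau=\bar\rho c_1/\epsilon^3$, condition (b) holds with
$$\epsilon^*=\big(\bar\rho c_1(L+1)/T\big)^{1/4}.$$
Finally, $\epsilon_0=O(\epsilon^*)$, and Lemma 4 completes the proof. ∎
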